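# Coherence Under Measurement Bias in Power Networks: The Optimal Trade-off and Its Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed integral control keeps the frequency of a large power network coherent after load steps, but it amplifies bias in the frequency measurements. We determine how much of this conflict is unavoidable. For linearized swing dynamics on any connected graph, we consider all linear controllers that measure frequency and for which independent unit biases cause a control input of root-mean-square size at most $\beta$ per bus. The least synchronization cost among them is of order

$$\frac1n\sum_{i=2}^n\frac{1}{\lambda_i\,(d+\beta\sqrt{n/i})},$$

where $\lambda_i$ are the Laplacian eigenvalues and $d$ is the damping. The constants depend only on the spread of the damping coefficients and on a normalized inertia. For $\beta\ge d/\sqrt n$, an explicit distributed controller attains this trade-off up to constants. Hence the synchronization cost and the bias sensitivity can both stay bounded in a growing network exactly when its spectral dimension exceeds $4/3$. This includes two-dimensional lattices, where we prove that identical Laplacian-coupled linear controllers of bounded order fail for uniform machines, however they are tuned. Under random-walk loads and drifting sensor errors, the same limit holds for nonlinear and time-varying controllers.

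## I. Introduction

Secondary frequency control returns a power network to its nominal frequency and divides the required generation among the buses. As generation spreads over many small units, it matters how well a control law does this in a very large network. One test is *coherence*: the bus frequencies should stay close to each other while the network absorbs a change in load.

Andreasson, Tegling, Sandberg and Johansson [1] measured coherence by a synchronization norm under random load steps. With droop control and centralized averaging PI (CAPI) control, the squared norm is proportional to $\frac1n\sum_{i\ge2}1/\lambda_i$, which diverges on one- and two-dimensional lattices. With distributed averaging PI (DAPI) control it is bounded on every graph. They also found that weak averaging is best for coherence. Without averaging, however, a constant measurement bias makes the integrators drift without bound [2]. The resulting trade-off between coherence and robustness to bias was left open in [1].

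Later work has examined measurement errors for particular controllers. White measurement noise spoils the scaling of DAPI control, both for resistive losses [3] and for phase variance [4]. In the latter case no tuning scales better than static feedback. Leaky integrators gain robustness at the cost of exact frequency restoration [5], and modified averaging schemes cancel the steady-state effect of clock drifts [6]. The synchronization cost has been computed for proportionally heterogeneous machines [7] and for several inverter control laws [8]. The dimension-dependent limits on coherence in [9], [10] concern static or first-order local feedback on lattices. These results do not say whether the conflict found in [1] is due to the controller or to the network.

In this paper, we answer that question by optimizing over all controllers. We measure robustness by the largest root-mean-square control input that independent constant biases produce. This is the reserve that sensor errors consume, and it is the quantity that diverges under decentralized integral control. Our main result gives the best synchronization norm for every bias budget $\beta$ and every connected graph, up to constants that depend only on the spread of the damping and on a normalized inertia. It is the droop formula of [1], with the damping of the $i$th mode raised from $d$ to $d+\beta\sqrt{n/i}$. No linear controller that measures frequency does better, even if it is centralized.

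The formula has a critical spectral dimension of $4/3$. On a path, the conflict is unavoidable: bounded bias sensitivity forces a cost of order at least $\sqrt n$. On a square lattice, a bank of distributed averaging filters with $O(\log n)$ states per bus removes it, while restoring the frequency and sharing power exactly. No tuning of DAPI achieves this.

Section II introduces the model and the metrics. Section III gives the main result and its consequences for large networks. Section IV constructs the distributed controller and shows that its order must grow. Section V treats nonlinear and time-varying controllers under persistent disturbances, and Section VI concludes.

## II. Problem setup

### A. Definitions

Let $1_n$ be the vector of ones, $J_n=\frac1n1_n1_n^T$ and $\Pi=I-J_n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\|\cdot\|_F$ for the Frobenius norm. The imaginary unit is $\mathrm j$.

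### B. Power system

Consider $n\ge2$ generators on a connected undirected graph with weighted Laplacian $L$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with real orthonormal eigenvectors $v_i$. The linearized swing equations are

$$\dot\delta=\omega,\qquad M\dot\omega=-L\delta-D\omega+P+u. \tag{1}$$

Here $M=\mathrm{diag}(m_i)$ and $D=\mathrm{diag}(d_i)$ contain the positive inertia and damping coefficients, $P$ is the load and $u$ is the secondary control input. Droop control corresponds to $u=0$.

### C. Secondary controllers

The controller measures $\hat\omega=\omega+\eta$, where $\eta$ is the measurement error. A *linear controller* is $u=-K(s)\hat\omega$, where $K$ is any proper real-rational $n\times n$ matrix. It may be centralized and may depend on all network parameters. The DAPI controller of [1] is $K=(qsI+\gamma L)^{-1}$ with $q,\gamma>0$.

Define

$$Z=s^2M+sD,\qquad H_0=(L+Z)^{-1},\qquad G=sH_0,$$

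$$H=(L+Z+sK)^{-1},\qquad R=K(I+GK)^{-1}.$$

The frequency response to a load step $P$ has Laplace transform $HP$. The transfer matrix from $\eta$ to $u$ is $-R$, and that from $\eta$ to $\omega$ is $-F$, where $F=GR=sHK$. Direct calculation gives

$$H=H_0-sH_0RH_0,\qquad R=K(I-F). \tag{2}$$

The first identity is the usual affine parametrization of the closed loop [11].

### D. Performance metrics

The system starts at rest. Following [1], let $\eta=0$ and $P\sim\mathcal N(0,I)$, and define the synchronization norm of the closed loop $\mathcal S$ by

$$\|\mathcal S\|_{\rm sync}^2=\frac1n\,\mathbb E\int_0^\infty|\Pi\omega(t)|^2\,dt .$$

Next let $P=0$, let $\eta\sim\mathcal N(0,I)$ be constant in time, and define the *bias norm* by

$$\|\mathcal S\|_{\rm bias}^2=\sup_{t\ge0}\ \frac1n\,\mathbb E\,|u(t)|^2 .$$

We take the supremum because the generators must supply the transient input even if a filter removes it in steady state. The best performance under a bias budget $\beta\ge0$ is

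$$V^\star(\beta)=\inf\big\{\|\mathcal S\|_{\rm sync}^2:\ K\text{ a linear controller},\ \|\mathcal S\|_{\rm bias}\le\beta\big\}.$$

## III. Evaluating the best achievable performance

The machines need not be uniform or proportional to each other. We use the following assumptions, for some $d>0$ and $\kappa\ge1$.

**Assumption 1 (Bounded parameters).** For all $i$, $d\le d_i\le\kappa d$ and $m_i\lambda_n\le\kappa d^2$.

**Assumption 2 (Communication topology).** The Laplacian $L_c$ of the undirected communication graph satisfies $\kappa^{-1}L\preceq L_c\preceq\kappa L$.

Every network satisfies Assumption 1 for some $\kappa$. One $\kappa$ serves a whole family if degrees, line weights and inertias are bounded and the damping coefficients lie in a fixed compact subset of $(0,\infty)$. Assumption 2 is used only for the distributed controller, and it does not require $L_c$ to commute with $L$.

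We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $\kappa$, and $x\asymp y$ if also $y\lesssim x$.

**Theorem 1 (Optimal trade-off).** *Let Assumption 1 hold. For every $\beta\ge0$,*

$$\boxed{\ V^\star(\beta)\ \asymp\ \Phi(\beta):=\frac1n\sum_{i=2}^n\frac1{\lambda_i\big(d+\beta\sqrt{n/i}\,\big)}.\ } \tag{3}$$

The proof groups the eigenvalues into octaves. Put $b=\beta\sqrt n$, and for integers $l\ge0$ let

$$a_l=2^l\lambda_2,\qquad \mathcal I_l=\{i:\ a_l\le\lambda_i<2a_l\},\qquad n_l=|\mathcal I_l|,$$

$$N_l=\sum_{k\ge0}n_k\min\{1,a_l/a_k\}^{3/2}. \tag{4}$$

Thus $N_l$ is a smoothed count of the modes up to octave $l$. Let $\varphi(x)=x/(d+b/\sqrt x)$ for $x>0$, and $\varphi(0)=0$. The first lemma is a discrete Hardy-type inequality.

**Lemma 1 (Sums over octaves).**

$$n\Phi(\beta)\ \asymp\ \sum_{l\ge0}\frac{\varphi(n_l)}{a_l}\ \asymp\ \sum_{l\ge0}\frac{\varphi(N_l)}{a_l}.$$

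*Proof.* At least half of the indices $i\in\mathcal I_l$ satisfy $i\ge n_l/2$. All of them satisfy $i\le N_l+1\le2N_l$, and $n_l\le N_l$. Hence

$$\sum_l\frac{\varphi(n_l)}{a_l}\lesssim n\Phi(\beta)\lesssim\sum_l\frac{\varphi(N_l)}{a_l}.$$

It remains to bound the last sum by the first. Write $N_l=\sum_k2^{-|k-l|/3}\,t_{kl}n_k$, where $t_{kl}=2^{(l-k)/3}$ for $k\le l$ and $t_{kl}=2^{-7(k-l)/6}$ for $k>l$. Then $N_l\le9\max_kt_{kl}n_k$.

The function $\varphi$ is increasing. It satisfies $\varphi(tx)\le t^{3/2}\varphi(x)$ for $t\ge1$, and $\varphi(tx)\le t\varphi(x)$ for $t\le1$. Therefore

$$\frac{\varphi(N_l)}{a_l}\le27\sum_k\frac{\varphi(t_{kl}n_k)}{a_l}\le27\sum_k2^{-|k-l|/6}\,\frac{\varphi(n_k)}{a_k}.$$

Summing over $l$ completes the proof. ∎

The second lemma says that, at a sufficiently slow time scale, a limited budget leaves half of any group of modes with at least half of their static response.

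**Lemma 2 (Modes that feedback cannot suppress).** *Let $\mathcal I\subset\{2,\dots,n\}$ be nonempty, let $0<a\le\min_{i\in\mathcal I}\lambda_i$, and set*

$$\sigma=\frac{a}{26\kappa^2\big(d+b/\sqrt{|\mathcal I|}\big)}. \tag{5}$$

*For every real matrix $X$ with $\|X\|_F\le b$, at least half of the indices $i\in\mathcal I$ satisfy*

$$v_i^T\big[H_0(\sigma)-\sigma H_0(\sigma)XH_0(\sigma)\big]v_i\ge\frac1{2\lambda_i}.$$

*Proof.* Evaluate all matrices at $s=\sigma$. Since $\sigma\le\lambda_n/d$, Assumption 1 gives $d\sigma I\preceq Z\preceq2\kappa d\sigma I$. Hence $Q=H_0L=I-H_0Z$ has $\|Q\|\le3\kappa$. Moreover,

$$L\,[H_0-\sigma H_0XH_0]\,L=L-Q^TZ-\sigma Q^TXQ .$$

We have $\|Q^TZ\|\le6\kappa^2d\sigma$ and $\sum_i(v_i^TQ^TXQv_i)^2\le81\kappa^4b^2$. So at least half of the indices $i\in\mathcal I$ satisfy $|v_i^TQ^TXQv_i|\le13\kappa^2b/\sqrt{|\mathcal I|}$. For these indices,

$$\lambda_i^2\,v_i^T[H_0-\sigma H_0XH_0]v_i\ge\lambda_i-13\kappa^2\sigma\big(d+b/\sqrt{|\mathcal I|}\big)=\lambda_i-\frac a2\ge\frac{\lambda_i}2. \qquad ∎$$

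*Proof of Theorem 1.* Take a linear controller with $\|\mathcal S\|_{\rm bias}\le\beta$ and finite synchronization norm. The step response $\mathcal R(t)$ of $R$ satisfies $\|\mathcal R(t)\|_F\le b$ for all $t$. Hence, for every $\sigma>0$,

$$\|R(\sigma)\|_F=\Big\|\sigma\int_0^\infty e^{-\sigma t}\mathcal R(t)\,dt\Big\|_F\le b .$$

For $i\ge2$, let $h_i$ be the inverse Laplace transform of $v_i^THv_i$. Then

$$n\|\mathcal S\|_{\rm sync}^2\ge\sum_{i\ge2}\int_0^\infty h_i^2\,dt,\qquad \int_0^\infty h_i^2\,dt\ge2\sigma\big(v_i^TH(\sigma)v_i\big)^2,$$

where the second inequality is Cauchy–Schwarz. Apply (2) and Lemma 2 with $X=R(\sigma)$. For any $\mathcal I$, $a$ and $\sigma$ as in that lemma,

$$\int_0^\infty h_i^2\,dt\ge\frac{\sigma}{2\lambda_i^2}\quad\text{for at least half of the }i\in\mathcal I. \tag{6}$$

With $\mathcal I=\mathcal I_l$ and $a=a_l$, each nonempty octave contributes at least $n_l\sigma/(16a_l^2)=\varphi(n_l)/(416\kappa^2a_l)$. The octaves are disjoint, so Lemma 1 gives $V^\star(\beta)\gtrsim\Phi(\beta)$.

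For the upper bound we use Theorem 2 below, with $L_c=L$. Let $C\ge1$ be the constant in its bound on the bias norm. If $\beta\ge Cd/\sqrt n$, apply it with the budget $\beta/C$ and note that $\Phi(\beta/C)\le C\Phi(\beta)$. Otherwise take $K=0$ and note that $\Phi(0)\le(1+C)\Phi(\beta)$. ∎

### A. Implications for large-scale networks

We say that a family of networks with $n\to\infty$ has *spectral dimension* $\theta>0$ if

$$c_1(i/n)^{2/\theta}\le\lambda_i\le c_2(i/n)^{2/\theta},\qquad 2\le i\le n, \tag{7}$$

for fixed $c_1,c_2>0$. Paths and rings have $\theta=1$, and square lattices have $\theta=2$. This remains true for arbitrary line weights between two fixed positive bounds. In statements about such families, $d$ and $\kappa$ are fixed, and constants may depend on any fixed parameter but not on $n$.

**Corollary 1 (Critical dimension).** *Let Assumption 1 and (7) hold, and fix $\beta>0$. Then*

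$$V^\star(\beta)\asymp\begin{cases}n^{2/\theta-3/2},&\theta<4/3,\\ \log n,&\theta=4/3,\\ 1,&\theta>4/3.\end{cases}$$

*In particular, linear controllers can keep both norms bounded if and only if $\theta>4/3$.*

*Proof.* Since $d+\beta\sqrt{n/i}\asymp\sqrt{n/i}$, we have $\Phi(\beta)\asymp\frac1n\sum_{i\ge2}(i/n)^{1/2-2/\theta}$. ∎

We compare this with DAPI control for uniform machines. By [1, Theorem 1],

$$\|\mathcal S_{\rm DAPI}\|_{\rm sync}^2=\frac1{2n}\sum_{i=2}^n\Big(\lambda_id+\frac{dq+\gamma\lambda_im}{\gamma dq+q^2+\gamma^2\lambda_im}\Big)^{-1}\ge\frac1{2n}\sum_{i=2}^n\frac1{\lambda_id+1/\gamma}.$$

Under a constant bias, the steady state satisfies $\gamma Lu=-\Pi\eta$. Hence

$$\|\mathcal S_{\rm DAPI}\|_{\rm bias}^2\ge\frac1{n\gamma^2}\sum_{i=2}^n\frac1{\lambda_i^2}.$$

For fixed $\gamma$, this diverges whenever $\theta\le4$. Keeping it below $\beta^2$ requires $1/\gamma\le\beta\sqrt n\,\lambda_2$. Substitution gives the following orders of the squared synchronization norm under a fixed bias budget.

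| Controller | $\theta=1$ | $\theta=4/3$ | $\theta=2$ |
|---|---|---|---|
| Droop, CAPI [1] | $n$ | $n^{1/2}$ | $\log n$ |
| DAPI, any tuning | $\gtrsim n^{3/4}$ | $\gtrsim n^{1/3}$ | $\gtrsim\log n$ |
| Best linear controller | $n^{1/2}$ | $\log n$ | $1$ |

## IV. Optimizing distributed integral control

DAPI gives mode $i$ the static gain $1/(\gamma\lambda_i)$, so in low dimensions it spends nearly all of its bias budget on the slowest modes. Different octaves, however, need feedback at different time scales. A controller that acts on each octave only around its own time scale can use the same budget once per octave.

### A. A multiscale DAPI controller

Let $\beta>0$ and $p=\lfloor\log_2(\lambda_n/\lambda_2)\rfloor$. With $N_l$ from (4), define gains and center frequencies by

$$g_l=b/\sqrt{N_l},\qquad\nu_l=a_l/g_l,\qquad l\ge0 .$$

The controller is

$$\begin{aligned}
u&=-g_p\hat\omega-z-\sum_{l=0}^pz_l,\\
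\dot z&=a_0\hat\omega-g_0^{-1}L_cz,\\
\dot z_l&=a_l\hat\omega-g_l^{-1}L_cz_l-\nu_l(z_l+w_l),\\
\dot w_l&=\nu_lz_l,\qquad l=0,\dots,p.
\end{aligned} \tag{8}$$

The state $z$ is an ordinary DAPI integrator. Each $z_l$ is a DAPI integrator with a leak, as in [5], and a washout state $w_l$. The use of one term per octave is borrowed from Littlewood–Paley decompositions and multilevel preconditioners [12]. Each bus has $2p+3$ states and exchanges data only with its neighbors in the communication graph.

**Theorem 2 (Performance of multiscale DAPI control).** *Let Assumptions 1 and 2 hold, and let $\beta\ge d/\sqrt n$. The closed loop (1), (8) is exponentially stable modulo a common shift of the angles. For constant $P$ and $\eta=0$, the frequency deviation tends to zero and all $u_i$ tend to the same value. Moreover,*

$$\|\mathcal S\|_{\rm sync}^2\lesssim\Phi(\beta),\qquad\|\mathcal S\|_{\rm bias}\lesssim\beta,\qquad\sup_{\nu}\|R(\mathrm j\nu)\|_F\lesssim\beta\sqrt n .$$

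*For $K=0$, one has $\|\mathcal S\|_{\rm sync}^2\lesssim\Phi(0)$.*

*Proof.* **Step 1: stability and steady state.** For $P=\eta=0$, consider

$$\mathcal E=\omega^TM\omega+\delta^TL\delta+\frac{|z|^2}{a_0}+\sum_{l=0}^p\frac{|z_l|^2+|w_l|^2}{a_l}.$$

It is positive definite modulo angle shifts, and

$$\tfrac12\dot{\mathcal E}=-\omega^T(D+g_pI)\omega-\frac{z^TL_cz}{a_0g_0}-\sum_{l=0}^p\frac{z_l^T(\nu_lI+L_c/g_l)z_l}{a_l}.$$

On a trajectory with $\dot{\mathcal E}\equiv0$ we have $\omega=0$, $z_l=0$ and $z\in\mathrm{span}(1_n)$. Then $w_l=0$ and $L\delta=-z$, which forces $z=0$ and $L\delta=0$. LaSalle's principle and linearity give exponential stability.

At the equilibrium for constant $P$, we have $\omega\in\mathrm{span}(1_n)$, and $1_n^T\dot z=0$ gives $\omega=0$. Then $L_cz=0$ and $z_l=0$, so $u\in\mathrm{span}(1_n)$.

**Step 2: size of the controller.** By (4), $1\le N_l\le N_{l+1}\le2^{3/2}N_l$, and $N_l=n-1$ for $l\ge p$. Thus $g_l\le b$, the sequence $g_l$ is nonincreasing and equals $g_p$ for $l\ge p$, and

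$$2\le\nu_{l+1}/\nu_l\le4 .$$

Fix $s=\mathrm j\nu$ with $\nu>0$. Let $l=l(\nu)$ be the largest index with $\nu_l\le\nu$, or $l=0$ if there is none. Put

$$\alpha=\alpha(\nu)=a_l+d\nu,\qquad\mathcal D=s\,\frac{\mathrm d}{\mathrm ds}.$$

We claim that

$$\nu\big(\|K\|+\|\mathcal DK\|\big)\lesssim a_l,\qquad\|\Pi K\|_F+\|\Pi\mathcal DK\|_F\lesssim b. \tag{9}$$

Write $K=g_pI+K_*+\sum_{k=0}^pK_k$. Every term is a function of $L_c$. At an eigenvalue $\mu$ of $L_c$, the eigenvalues of $K_*$ and $K_k$ are

$$\frac{a_0}{s+\mu/g_0}\qquad\text{and}\qquad\frac{g_k}{f_k},\quad f_k=1+\frac\mu{a_k}+\frac s{\nu_k}+\frac{\nu_k}s .$$

Let $\rho_k=\max\{\nu/\nu_k,\nu_k/\nu\}$. Then $|f_k|\ge\frac12\max\{\rho_k,\mu/a_k\}$ and $|\mathcal Df_k|\le2\rho_k$. Applying $\mathcal D$ therefore multiplies the modulus of each of the eigenvalues above by at most $4$. So (9) follows once we bound the sums of the norms of the terms of $K$.

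For the first bound, $\nu g_p\le\nu_{l+1}g_{l+1}=2a_l$ and $\nu\|K_*\|\le a_0$. Also

$$\nu\|K_k\|\le2a_k\min\{1,(\nu/\nu_k)^2\}. \tag{10}$$

The terms with $k\le l$ sum to at most $4a_l$. For $k>l$ we have $\nu/\nu_k\le2^{-(k-l-1)}$, so the remaining terms sum to at most $8a_l$.

For the second bound, $\|g_p\Pi\|_F=b$. The ordered eigenvalues of $L_c$ satisfy $\mu_i\ge\lambda_i/\kappa$. Hence

$$\|\Pi K_*\|_F^2\le g_0^2\sum_{i\ge2}(a_0/\mu_i)^2\lesssim g_0^2N_0=b^2,$$

$$\|\Pi K_k\|_F^2\le4g_k^2\rho_k^{-1/2}\sum_{i\ge2}\min\{1,a_k/\mu_i\}^{3/2}\lesssim b^2\rho_k^{-1/2}.$$

Since the $\nu_k$ grow geometrically, $\sum_k\rho_k^{-1/4}\lesssim1$. This proves (9).

**Step 3: a resolvent bound.** We show that

$$\|H(\mathrm j\nu)\|\lesssim1/\alpha. \tag{11}$$

It suffices to prove $|\chi|\gtrsim\alpha$, where $\chi=x^*(L+Z+sK)x$ and $x\in\mathbb C^n$ is any unit vector. Every term of $K(\mathrm j\nu)$ has a positive semidefinite real part, so

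$$\operatorname{Im}\chi=\nu\,x^*(D+\operatorname{Re}K)x\ge(d+g_p)\nu .$$

This settles the case $d\nu\ge a_l$. It also settles the case $l>p$, where $g_p\nu\ge g_l\nu_l=a_l$. We may therefore assume $l\le p$ and $d\nu<a_l\le\lambda_n$. Then $\alpha\le2a_l$ and $\nu^2\|M\|\le\kappa d\nu$.

Suppose first that $\nu\ge\nu_0/4$, so that $\nu/\nu_l\in[1/4,4]$. Then

$$\nu\operatorname{Re}\frac{g_l}{f_l}\ge\frac{a_l}{68(1+\mu/a_l)}.$$

Put $\tau=x^*Lx/a_l$. Jensen's inequality with Assumption 2, and then (9), give

$$\operatorname{Im}\chi\ge\frac{a_l}{68(1+\kappa\tau)},\qquad\operatorname{Re}\chi\ge a_l(\tau-C),$$

where $C$ depends only on $\kappa$. The first inequality gives the claim if $\tau\le C+1$, and the second gives it otherwise.

Now suppose that $\nu<\nu_0/4$, so that $l=0$. By (10), $\sum_k\nu\|K_k\|\le a_0/4$. Also $\operatorname{Re}(sK_*)\succeq a_0J_n$ and $L\succeq a_0\Pi$. Hence

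$$\operatorname{Re}\chi\ge\tfrac34a_0-\kappa d\nu\ge\tfrac34a_0-\kappa\operatorname{Im}\chi,$$

and again $|\chi|\gtrsim\alpha$. This proves (11).

By (9) and (11), the matrix $LH+s^2MH=I-s(D+K)H$ has norm $\lesssim1$. If $d\nu\ge\lambda_n$, then $\|L\|\le\alpha$. Otherwise $\|s^2M\|\le\kappa\alpha$. In either case (11) bounds one of the two summands, and hence both:

$$\|LH\|+\|s^2MH\|\lesssim1. \tag{12}$$

**Step 4: the synchronization norm.** By (11) and (12), $|v_i^TH|\lesssim1/\max\{\lambda_i,\alpha\}$. Parseval's identity gives

$$n\|\mathcal S\|_{\rm sync}^2\lesssim\sum_{i\ge2}\int_0^\infty\frac{\mathrm d\nu}{\max\{\lambda_i,\alpha(\nu)\}^2}. \tag{13}$$

For $i\in\mathcal I_k$, the integrand is at most $4\sum_{r\ge k}a_r^{-2}\mathbf 1\{\alpha(\nu)<a_r\}$, as one sees from the first nonzero term. The inequality $\alpha(\nu)<a_r$ implies

$$\nu<\min\{\nu_r,a_r/d\}\le2a_r/(d+g_r).$$

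At most $N_r$ indices lie in the octaves $k\le r$. Therefore, by Lemma 1,

$$n\|\mathcal S\|_{\rm sync}^2\lesssim\sum_{r\ge0}\frac{N_r}{a_r(d+g_r)}=\sum_{r\ge0}\frac{\varphi(N_r)}{a_r}\lesssim n\Phi(\beta).$$

For $K=0$ we have $\operatorname{Im}\chi\ge d\nu$, so (11)–(13) hold with $\alpha=d\nu$. The right side of (13) is then $2n\Phi(0)$.

**Step 5: the bias norm.** We have

$$\mathcal DH=-H(2s^2M+sD+sK+s\mathcal DK)H .$$

Thus (9), (11) and (12) give $\|\mathcal DH\|\lesssim1/\alpha$, and $F=H\cdot sK$ satisfies $\|F\|+\|\mathcal DF\|\lesssim1$. We claim that

$$\|R\|_F+\|\mathcal DR\|_F\lesssim b. \tag{14}$$

For the part $\Pi R=\Pi K(I-F)$, this follows from (9). The matrices $J_nR$ and $J_n\mathcal DR$ have rank at most one, so it suffices to bound their induced norms. Recall that $d\le b$.

- If $d\nu\le\lambda_n$, then $\nu\|M\|\le\kappa d$. Since $R=G^{-1}F$ and $J_nL=0$, we have $J_nR=J_n(sM+D)F$. Both norms are therefore $\lesssim d$.
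- If $d\nu>\lambda_n$, use $J_nR=J_nK(I-F)$. By (9), both norms are $\lesssim a_l/\nu$. This is at most $d$ for $l=0$ and at most $g_l\le b$ for $l\ge1$.

This proves (14). Since $R$ is stable and proper, its step response is

$$\mathcal R(t)=\frac2\pi\int_0^\infty\operatorname{Re}R(\mathrm j\nu)\,\frac{\sin\nu t}{\nu}\,\mathrm d\nu,\qquad t>0 .$$

On $(0,1/t)$, the bound $|\sin\nu t|\le\nu t$ gives a contribution $\lesssim b$. On $(1/t,\infty)$, integration by parts and (14) give a contribution

$$\lesssim b+\frac bt\int_{1/t}^\infty\nu^{-2}\,\mathrm d\nu=2b .$$

Hence $\|\mathcal R(t)\|_F\lesssim b$ for all $t$, which means $\|\mathcal S\|_{\rm bias}\lesssim\beta$. ∎

The last argument also applies to $F$ in the induced norm. Thus a constant bias $\eta$ causes a frequency error $|\omega(t)|\lesssim|\eta|$ at all times.

### B. Controllers of bounded order

Under (7), the controller (8) has $O(\log n)$ states per bus. We now show that some growth is necessary. Consider identical controllers with $r$ states per bus, coupled through the Laplacian:

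$$\begin{bmatrix}\dot x\\u\end{bmatrix}=(A\otimes I+B\otimes L)\begin{bmatrix}x\\\hat\omega\end{bmatrix},\qquad A,B\in\mathbb R^{(r+1)\times(r+1)}. \tag{15}$$

This class contains additional droop, DAPI, leaky integral control, and (8) with $L_c=L$. For uniform machines the closed loop splits into one subsystem per eigenvalue. We call the controller *stabilizing* if the subsystems for $\lambda_2,\dots,\lambda_n$ are Hurwitz.

**Theorem 3 (Bounded order is insufficient).** *Consider uniform machines with fixed $m$ and $d$, on a family of networks with spectral dimension $\theta\le2$. Fix $r$. For any stabilizing controllers (15), with $A$ and $B$ chosen separately for each network,*

$$\|\mathcal S\|_{\rm sync}+\|\mathcal S\|_{\rm bias}\to\infty\quad\text{as }n\to\infty .$$

*Proof.* Suppose both norms are bounded along a subsequence. Constants below may depend on this bound and on $r$. Let $\psi_i=\lambda_i\int_0^\infty h_i^2\,dt>0$, with $h_i$ as in the proof of Theorem 1. Since $\theta\le2$, we have $\lambda_i\lesssim i/n$, and so

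$$\sum_{i\ge2}\psi_i/i\lesssim\|\mathcal S\|_{\rm sync}^2\lesssim1. \tag{16}$$

Call $\{k+1,\dots,2k\}$, with $1\le k\le n/2$, a *window*. By (16), each window contains an index with $\psi_i\lesssim1$. By (6) with $a=\lambda_{k+1}$, and by (7), each window also contains an index with $\psi_i\gtrsim\sqrt{k/n}$.

The state matrix of a subsystem has size $r+2$ and is affine in the eigenvalue. Solving its Lyapunov equation by Cramer's rule shows that $\psi_i=\psi(\lambda_i)$ for a rational function $\psi$. This function has at most $\Delta=2(r+2)^2$ nonzero zeros and poles, counted with multiplicity.

Fix a large $T_0$, put $T_{l+1}=e^{T_l}$, and take $n\ge4T_{2\Delta+1}$. For $l=0,\dots,2\Delta$, consider the index range $n/T_{l+1}\le i\le n/T_l$. Let $\Lambda_l$ be the interval from half its smallest eigenvalue to twice its largest. By (7), for large $T_0$ only consecutive intervals can intersect. Hence some $\Lambda_l$ contains the modulus of no zero or pole of $\psi$. Write $T=T_l$.

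Let $c$ be a zero or pole. On the chosen range, either $|\lambda_i-c|$ is always within a factor $2$ of $\lambda_i$, or it is always within a factor $2$ of $|c|$. So there are $C_0>0$ and an integer $\ell$, with $|\ell|\le\Delta+1$, such that

$$\psi_i\asymp C_0\,(i/n)^{2\ell/\theta},\qquad ne^{-T}\le i\le n/T .$$

The implied constants do not depend on $T$ or $n$. The range contains a window with $k\asymp n/T$ and a window with $k\asymp ne^{-T}$.

If $\ell\ge1$, then $2\ell/\theta\ge1$. The index with $\psi_i\lesssim1$ in the first window forces $\psi_i\lesssim Te^{-T}$ throughout the second. But the second window contains an index with $\psi_i\gtrsim e^{-T/2}$.

If $\ell\le0$, the index with $\psi_i\gtrsim T^{-1/2}$ in the first window forces the same lower bound on the whole range. Then the sum in (16) is $\gtrsim T^{-1/2}(T-\log T)$.

Both cases are impossible when $T_0$ is large enough. ∎

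## V. General causal controllers

The metrics above place a single disturbance at $t=0$. A time-varying controller could exploit knowledge of this instant. To compare all causal controllers, we therefore use persistent disturbances.

Let $W$ and $W'$ be independent two-sided standard Brownian motions in $\mathbb R^n$. The load is $P=W$, which models an accumulation of small random steps. The network has run with $u=0$ for $t<0$. For $\sigma>0$, define the stationary processes

$$\zeta(t)=\sqrt{2\sigma}\int_{-\infty}^te^{-\sigma(t-\tau)}dW(\tau),\qquad\zeta'(t)=\sqrt{2\sigma}\int_{-\infty}^te^{-\sigma(t-\tau)}dW'(\tau),$$

both with unit covariance. The measurement error is $\eta=\varepsilon\zeta'$, a bias of size $\varepsilon$ that drifts at rate $\sigma$.

Let $\Gamma$ be the impulse response of $G$, which decays exponentially. Then

$$\hat\omega=\xi+\Gamma*u,\qquad \xi=\Gamma*W+\eta .$$

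A *causal controller* is any rule that determines $u(t)$, $t\ge0$, from the measurements up to time $t$. We require only that the loop be well posed: $u$ is a measurable causal function of $\xi$ with locally bounded second moments.

Let $u^\varepsilon$ and $\omega^\varepsilon$ be the signals at error size $\varepsilon$, for the same load. The *cost* of the controller is

$$\liminf_{T\to\infty}\frac1{nT}\int_0^T\mathbb E\,|\Pi\omega^0(t)|^2\,dt .$$

The controller has *drift gain at most* $\beta$ if

$$\frac1n\,\mathbb E\,|u^\varepsilon(t)-u^0(t)|^2\le\beta^2\varepsilon^2\qquad\text{for all }t\ge0\text{ and all }\varepsilon,\sigma>0. \tag{17}$$

**Theorem 4 (Nonlinear and time-varying control).** *Under Assumption 1, every causal controller with drift gain at most $\beta$ has cost $\gtrsim\Phi(\beta)$. Under the assumptions of Theorem 2, the controller (8), started from rest, has drift gain $\lesssim\beta$ and cost $\lesssim\Phi(\beta)$.*

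*Proof.* Fix a nonempty octave $\mathcal I_l$. Take $\sigma$ from (5) with $\mathcal I=\mathcal I_l$ and $a=a_l$, and write $H_0=H_0(\sigma)$. For $t\ge0$ and $\tau\le t$,

$$\mathbb E[W(\tau)\zeta(t)^T]=\sqrt{2/\sigma}\;e^{-\sigma t}(e^{\sigma\tau}-1)I .$$

The identity $GL=sI-GZ$ gives $G(0)\Pi=0$. Convolving with $\Gamma$ therefore yields

$$\mathbb E[(\Gamma*W)(\tau)\,\zeta(t)^T]\,\Pi=\sqrt{2\sigma}\,e^{-\sigma(t-\tau)}H_0\Pi. \tag{18}$$

Also $\mathbb E[\zeta'(\tau)\zeta'(t)^T]=e^{-\sigma(t-\tau)}I$. It follows that

$$Y=\Pi\big(\varepsilon\zeta(t)-\sqrt{2\sigma}\,H_0\zeta'(t)\big)$$

is uncorrelated with $\xi(\tau)$ for every $\tau\le t$. These variables are jointly Gaussian, so $Y$ is independent of $u^\varepsilon(t)$. Moreover, $u^0$ is independent of $\zeta'$. Thus $\mathbb E[u^\varepsilon(t)Y^T]=0$ can be written as

$$\mathbb E[u^\varepsilon(t)\zeta(t)^T]\,\Pi=-\sqrt{2\sigma}\,X_\varepsilon H_0\Pi,\qquad X_\varepsilon=-\frac1\varepsilon\,\mathbb E\big[(u^\varepsilon(t)-u^0(t))\,\zeta'(t)^T\big].$$

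Bessel's inequality and (17) give $\|X_\varepsilon\|_F\le b$. By (17), $u^\varepsilon(t)\to u^0(t)$ in mean square as $\varepsilon\to0$. Hence $U(t)=\mathbb E[u^0(t)\zeta(t)^T]\,\Pi$ lies in the compact convex set

$$\mathcal C=\{-\sqrt{2\sigma}\,XH_0\Pi:\ \|X\|_F\le b\}.$$

For $0\le\tau\le t$, the vector $\zeta(t)-e^{-\sigma(t-\tau)}\zeta(\tau)$ is independent of $u^0(\tau)$. Together with (18), this gives

$$\mathbb E[\omega^0(t)\zeta(t)^T]\,\Pi=\sqrt{2\sigma}\,H_0\Pi+\int_0^t\Gamma(\tau)e^{-\sigma\tau}U(t-\tau)\,d\tau .$$

Average over $t\in[0,T]$. The average of $U$ lies in $\mathcal C$, and $G(\sigma)=\sigma H_0$. The result is therefore

$$\sqrt{2\sigma}\,(H_0-\sigma H_0X_TH_0)\,\Pi+O(1/T),\qquad\|X_T\|_F\le b .$$

Each $v_i^T\zeta(t)$ has unit variance. By Cauchy–Schwarz and Lemma 2, at least half of the indices $i\in\mathcal I_l$ satisfy

$$\frac1T\int_0^T\mathbb E\,(v_i^T\omega^0)^2\,dt\ge\frac{\sigma}{2\lambda_i^2}-O(1/T).$$

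This replaces (6). The process $\omega^0$ does not depend on $\sigma$, so we may sum over the finitely many nonempty octaves and let $T\to\infty$. Lemma 1 gives the lower bound.

For the controller (8), exponential stability and the Itô isometry show that the cost equals $\|\mathcal S\|_{\rm sync}^2$. The difference $u^\varepsilon-u^0$ is the response of $-R$, from rest, to the input

$$\varepsilon e^{-\sigma t}\zeta'(0)+\varepsilon\sqrt{2\sigma}\int_0^te^{-\sigma(t-\tau)}dW'(\tau).$$

The function $e^{-\sigma t}$ is a superposition of steps of total absolute height $2$. So the response to the first term has mean square at most $4n\varepsilon^2\|\mathcal S\|_{\rm bias}^2$. The mean square of the response to the second term increases to its stationary value, which is at most $\varepsilon^2\sup_\nu\|R(\mathrm j\nu)\|_F^2$. By Theorem 2, both are $\lesssim n\beta^2\varepsilon^2$. ∎

## VI. Discussion

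We have determined, up to constants, the trade-off between frequency coherence and robustness to measurement bias that was raised in [1]. The answer depends on the graph only through the sum (3), and centralization improves it by at most a constant factor. In spectral dimension at most $4/3$, bounded coherence requires unbounded sensitivity to bias. Above $4/3$ it does not. Between $4/3$ and $2$, with uniform machines, controllers of the form (15) need a growing number of states to benefit from this.

The results concern the linearized lossless model with frequency measurements only. Accurate measurements of phases or line flows would change the problem. The bias norm bounds the size of the control input. It does not bound the duration of the transient that a bias causes, or the phase variance under white noise, so Theorem 2 is consistent with the limitations found in [3], [4]. The controller (8) runs in a distributed fashion, but it is tuned offline from $\lambda_2$ and the number of eigenvalues in each octave.

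Theorem 3 shows that the number of states must grow, and Theorem 2 shows that $O(\log n)$ states suffice. The exact rate, and the best constants in (3), remain open.
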